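# A 3/2 Law for Fully Grown Quantile Regression Forests with Many Features and Highly Skewed Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency theorems for quantile regression forests (QRFs) under the CART criterion require large leaves, yet QRFs are often run with one observation per leaf. We ask what they estimate in that case, and we answer for many features and highly skewed responses. The features are uniform on $[0,1]^d$ and the response is $Y=Z^K$, where $Z>0$ has a continuous, positive copula density with the features. Each tree uses a subsample of any diverging size, searches all features, and breaks ties at random. We let the sample size and the number of trees grow first, then $K$, then $d$. With midpoint thresholds, the forest converges to $F(y|x)^{3/2}$, where $F$ is the true conditional distribution function. Hence there are fixed distributions, with bounded responses independent of the features, on which nominal 90% intervals asymptotically cover about 83%. The exponent depends on a choice that the CART loss cannot see. If each threshold lies at a fraction $\theta$ of its gap, measured from the smaller child, the limit is $F(y|x)^{1+\theta}$.

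## 1 Introduction

A QRF [2] turns a forest trained for the mean into a probabilistic forecaster, by reporting the distribution of the responses that share a leaf with the query point. In their work on the Level Set Forecaster, Hasson, Wang, Januschowski and Gasthaus [1] proved consistency results for QRFs grown with the CART criterion. Their Theorem 4 requires that the number of leaves $t_n$ and the subsample size $a_n$ satisfy $t_n\ln(a_n)/a_n\to0$. The QRF in their benchmarks instead has the software defaults: it searches every feature and allows leaves of size one [1, Appendix F].

Their CART loss [1, Equation 5] is also constant as the threshold moves between two consecutive observations. With large leaves, the position chosen within this gap is immaterial. With one observation per leaf, the gaps are as large as the leaves. This suggests a question: *which distribution does a fully grown QRF estimate, and does it depend on where in the gap the threshold lies?*

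A heuristic points to the answer. Suppose a cell holds $j\ll d$ points and its largest response dwarfs the others. That point is extreme in some coordinate, so CART cuts it off. Its leaf receives the outer spacing and half of the next one, an expected fraction $1.5/(j+1)$ of the cell, where its fair share is $1/j$. If this repeats, the lowest $vm$ of $m$ points retain the fraction

$$\prod_{vm<j\le m}\Big(1-\frac{1.5}{j+1}\Big)\approx v^{3/2}.$$

For a fixed distribution and $n\to\infty$, neither premise holds near the root. The small cells where they might hold have been selected by many greedy cuts on the same data. The main work is to control this selection.

We assume uniform features, a continuous positive copula density, and random tie-breaking. In the limit of high skewness and high dimension, taken after $n\to\infty$, our contributions are as follows.

- We identify the limit of the fully grown QRF as $F(y|x)^{1+\theta}$, for every diverging subsample size. The midpoint rule has $\theta=1/2$.
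- We compute the limiting coverage of its prediction intervals. With midpoints, they can fail even the unconditional coverage requirement discussed in [1, Appendix C].
- We show that moving each threshold next to the smaller child removes the distortion in this limit. This leaves the partition of the training data unchanged.

## 2 Fully Grown Quantile Regression Forests

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ and $(X,Y)$ be IID, and write $F(y|x)=P(Y\le y|X=x)$. Each of $B_n$ trees is grown on $a_n\le n$ observations drawn without replacement. Every cell with at least two points is cut so as to maximize the CART loss (Appendix A) over all coordinates and all gaps between consecutive points. Ties are broken uniformly at random, independently at each cell.

To place the threshold, fix $\theta_-,\theta_+\in[0,1]$. Measure the gap from the end next to the smaller child, counting the left child as smaller when the sizes are equal. The threshold lies at fraction $\theta_-$ of the gap if that child is on the left, and at fraction $\theta_+$ otherwise. A point lying on a threshold stays with its own child. Put

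$$\theta=(\theta_-+\theta_+)/2.$$

Every rule that uses a fixed fraction from the left end of the gap has $\theta=1/2$. This includes the midpoint rule.

The estimate $\hat F_n(y|x)$ is the fraction of trees whose leaf at $x$ holds a response at most $y$. As in [1], each tree uses only its subsample. When $a_n=n$, these are also the weights of [2].

## 3 The Limit Law

**Assumption 1.** $X$ is uniform on $[0,1]^d$. The variable $Z>0$ has a continuous distribution function $G$, and $(X,G(Z))$ has a density $c$ that is continuous and strictly positive on $[0,1]^{d+1}$. The response is $Y=Z^K$, with $K\ge1$.

Taking $Z$ independent of $X$ gives lognormal, Weibull and $\mathrm{Beta}(1/K,1)$ noise as examples. Changing $K$ transforms the true quantiles monotonically, but it changes which cuts CART prefers.

**Theorem 1 (Main Theorem).** *Fix $\theta_-,\theta_+$. There are numbers $\varepsilon_d\to0$ such that, for every $(X,Z)$ satisfying Assumption 1 in dimension $d$, and all sequences $a_n\to\infty$ and $B_n\to\infty$,*

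$$\limsup_{K\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\sup_y\big|\hat F_n(y|X)-F(y|X)^{1+\theta}\big|\le\varepsilon_d .$$

Let $\hat q_\alpha(x)=\inf\{y:\hat F_n(y|x)\ge\alpha\}$.

**Corollary 1.** *In the setting of Theorem 1, let $0<\alpha<\beta<1$. Let $p_n$ be the probability that $Y\in[\hat q_\alpha(X),\hat q_\beta(X)]$, given $X$ and the forest. Then*

$$\limsup_{K\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\Big|p_n-\big(\beta^{1/(1+\theta)}-\alpha^{1/(1+\theta)}\big)\Big|\le2\sqrt{\varepsilon_d}.$$

*Proof.* Let $\Delta$ be the supremum in Theorem 1. Since $F(\cdot|X)$ is continuous, $|F(\hat q_\alpha(X)|X)^{1+\theta}-\alpha|\le\Delta$. Hence $|F(\hat q_\alpha(X)|X)-\alpha^{1/(1+\theta)}|\le\sqrt\Delta$. The same holds for $\beta$, and Jensen's inequality finishes the proof. □

With midpoints, the nominal 5%, 50% and 95% quantiles approach the true 13.6%, 63.0% and 96.6% quantiles. The central 90% interval has limiting coverage 83.1%. Since $n\to\infty$ comes first, these values are attained to any prescribed accuracy by fixed distributions with $d$ and $K$ large enough. In this regime the levels can be corrected by taking $\theta_-=\theta_+=0$, or by querying the midpoint forest at level $\alpha^{3/2}$.

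### 3.1 Record trees

The proof passes through a tree that uses only the order of the responses. A *face* is a coordinate together with one of its two ends. The *rank* of a point from a face is its position when the points of the cell are sorted from that end. A point of rank one is *extreme*.

**The record rule.** The *pivot* of a cell is its point of largest response. Let $r$ be the smallest of its $2d$ ranks. For each face attaining $r$, list the responses of the $r$ points nearest that face in decreasing order. Choose a face whose list is lexicographically largest, uniformly among such faces. Cut off those $r$ points, placing the threshold as in Section 2.

Let $A$ be a finite set of observations in a box $\mathrm{Fr}(A)$, and grow a tree on $A$ by this rule. Let $Q_A(v|x)$ be the probability, over the ties, that the leaf at $x$ holds one of the $\lfloor v|A|\rfloor$ lowest responses. Define

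$$\varphi(A)=\frac1{\mathrm{Vol}(\mathrm{Fr}(A))}\int_{\mathrm{Fr}(A)}\sup_{0\le v\le1}\big|Q_A(v|x)-v^{1+\theta}\big|\,dx .$$

Let $e_N$ be the mean of $\varphi$ for $N$ IID uniform points whose responses are IID, continuous and independent of the points. By rescaling, $e_N$ does not depend on the box.

**Theorem 2.** *The numbers $\varepsilon_d:=\limsup_{N\to\infty}e_N$ tend to $0$ as $d\to\infty$.*

These are the $\varepsilon_d$ of Theorem 1. Both theorems are proved in Appendix B.

## 4 Related Work

The QRF consistency results of [1, 2, 4] all require growing leaves. Scornet, Biau and Vert [3] treat fully grown, subsampled forests for the mean. They assume an additive Gaussian model and a further condition on the dependence between the errors and the partitions.

The closest precursor is Phelps, Lizotte and Woolford [5]. They consider $n$ binary labels of which exactly one is positive, and a tree that makes all its cuts on one selected feature. They show that the positive leaf has expected volume $(3-(1-2/n)^d)/(2n+2)$. The factor $3/2$ for a single extreme point is thus already in their work. Theorem 1 determines what this effect does to an entire conditional distribution, for trees free to cut any feature, as $n\to\infty$.

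Chetverikov, Shaikh and Wilhelm [6] prove that deep bootstrap forests with one feature are inconsistent, because their variance does not vanish. They also give an asymptotically biased example with node size three and deterministic tie-breaking. In their setting, fully grown trees are asymptotically unbiased. Other negative results concern nonadaptive forests [7], simulated bias at corners of the feature space [8, Appendix B], and the pointwise effects of end cuts [9]. Galili and Meilijson [10] study how the position of a single threshold affects prediction error. To our knowledge, no earlier work identifies a distorted limit law for a QRF.

We borrow standard tools: the conditional independence of cells in $k$-d trees and the counting of data-dependent partitions [11], and the use of renewal theory along a path of a split tree [12].

## 5 Conclusion

With many features and highly skewed responses, the position of the threshold within its gap determines which distribution a fully grown QRF estimates. Neither subsampling nor adding trees changes that limit.

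We give no explicit sizes for $d$ and $K$, and we do not treat the bootstrap, feature subsampling, or larger leaves. In particular, we do not claim that the theorem explains the coverages reported in [1, Table 5], which come from forests of ten bootstrap trees.

## A CART Loss

The CART loss of a cut is the decrease in the residual sum of squares, divided by the number $m$ of points in the cell. Let $\bar Y$ be the cell mean. If one side has $j$ points with response sum $S$, the decrease is

$$\frac{m}{j(m-j)}(S-j\bar Y)^2. \tag{1}$$

A cut *borders* the two points at the ends of its gap.

**Lemma 1.** *Suppose the $m\ge2$ responses in a cell are positive and distinct.*

*(a) Every maximizing cut borders a point with response at least $\bar Y/2$.*

*(b) If any two responses differ by a factor of at least $16m^2$, the maximizing cuts are exactly those allowed by the record rule.*

*Proof.* (a) The maximum is positive, so the child means satisfy $\mu_+>\bar Y>\mu_->0$. Suppose the bordering point on the $\mu_+$ side has response below $\mu_+/2$. Then it is not alone on its side, and it is strictly closer to $\mu_-$. Moving it across the cut lowers the residual sum of squares, a contradiction.

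(b) Scale the largest response to 1. The others sum to some $e\le1/(15m^2)$. Let the pivot's side have $j$ points and sum $1+\sigma$. Then (1) is the square of

$$\sqrt{\frac1j-\frac1m}+\Big(\sigma-\frac{je}m\Big)\sqrt{\frac m{j(m-j)}}.$$

The first term drops by at least $1/(2m^2)$ whenever $j$ increases by one, and reaches 0 at $j=m$. The second has absolute value at most $\sqrt2e<1/(4m^2)$. So the expression is positive, and a maximizer first minimizes $j$ and then maximizes $\sigma$. Each response exceeds the sum of all smaller ones, so comparing values of $\sigma$ is lexicographic comparison. □

## B Proofs

The letter $C$ denotes a constant that may change from line to line. "With high probability" means with probability tending to 1 as the sample size grows. Under Assumption 1, fix $\lambda\ge1$ with $1/\lambda\le c\le\lambda$.

### B.1 Blocks and frames

A *round* of the record rule on $m$ points consists of its cut and, if $r\ge2$, the next cut in the pivot's child. That second cut isolates the pivot, which is by then extreme. The other points form the *slab*, of size $r-1$, and the *remainder*, of size $m-r\ge r-1$. The initial set and all later slabs and remainders are called *blocks*. Every nonempty block is the point set of a cell.

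Each block also has a *frame*. Starting from a box around the initial set, each round divides the current frame along the hyperplane through the pivot, in the coordinate of its first cut. The hyperplane itself is discarded.

We use the usual independence property of $k$-d trees, which follows by conditioning on one pivot at a time.

> **(I)** Suppose the coordinate of each round is prescribed, or is chosen using only the pivots revealed so far. Given the pivots and the block memberships, the resulting blocks are independent. The points of each block are IID, conditioned to lie in its frame and to have responses below those of the pivots above it.

The record rule does not choose its coordinates in this way. We will apply (I) to it through union bounds.

Let $\mathcal C_t$ be the class of unions of leaves of axis-parallel trees with at most $t$ leaves. Cuts may use strict or weak inequalities. Write $P_n$ for the empirical measure.

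**Lemma 2.** *(a) For $0<\delta<1/2$, let $\omega(\delta)=C\sqrt{\delta\ln(d/\delta)}$, with $C$ a suitable absolute constant. With high probability, for all $S\in\mathcal C_{\delta n}$ and all $y\le\infty$,*

$$|(P_n-P)(X\in S,\ Y\le y)|\le\omega(\delta).$$

*(b) A union of $h$ boxes, each inside a different one of $h$ disjoint cells of a tree, lies in $\mathcal C_{(2d+1)h}$.*

*Proof.* (a) The trace of $S\in\mathcal C_t$ on $n$ points is determined by the shape of the tree, its coordinates, its leaf counts and the chosen leaves. So the events in question have at most $\mathcal S=(n+1)(8d)^t\binom{n+t}t$ traces. By the Vapnik–Chervonenkis inequality [11, Theorem 12.5], the largest deviation exceeds $\omega$ with probability at most $8\mathcal Se^{-n\omega^2/32}$.

(b) Keep the $h-1$ cuts that separate the cells from each other. Then trim each leaf with $2d$ further cuts. □

The next lemma assembles estimates for individual blocks. Let $\mathrm{osc}(A)$ be the supremum of $|F(y|x)-F(y|x')|$ over all $y$ and all $x,x'\in\mathrm{Fr}(A)$.

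**Lemma 3.** *Grow a tree on $n$ observations satisfying Assumption 1. Let $\mathcal A$ be a family of point sets of disjoint cells, with disjoint frames containing exactly those sample points. Suppose the record rule is used below these cells, and $\mathcal A$ is determined before the ties below them are drawn. Let $H(\cdot|x)$ be the distribution function of the response in the leaf at $x$, given the data and the ties drawn so far.*

*Let $A^\circ$ be the intersection of the frame and the cell of $A$. Suppose all unions of the frames, and all unions of the $A^\circ$, lie in $\mathcal C_{\delta n}$. Then, on the event of Lemma 2(a),*

$$\int\sup_y|H(y|x)-F(y|x)^{1+\theta}|\,dx\le1-\sum_{\mathcal A}\frac{|A|}n+\sum_{\mathcal A}\frac{|A|}n\big(\varphi(A)+2\,\mathrm{osc}(A)\big)+C\sqrt{\lambda\omega(\delta)} .$$

*Proof.* Write $\omega=\omega(\delta)$, and assume $\omega\le1$. Let $v_A(y)$ be the fraction of responses in $A$ that are at most $y$. Let $\bar F_A(y)$ be the average of $F(y|\cdot)$ over the frame.

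On $A^\circ$ we have $H(y|x)=Q_A(v_A(y)|x)$. The complement of $\bigcup A^\circ$ has volume at most $1-\sum|A|/n+\omega$. Applying Lemma 2(a) separately to the terms of each sign gives

$$\sum\Big|\mathrm{Vol}(\mathrm{Fr}(A))-\frac{|A|}n\Big|\le2\omega,\qquad\sum\mathrm{Vol}(\mathrm{Fr}(A))\,|v_A(y)-\bar F_A(y)|\le4\omega .$$

Use the second bound at the marginal quantiles of levels $j/J$. Between consecutive ones, $\bar F_A$ increases by at most $\lambda/J$. So the same sum, with $\sup_y$ inside, is at most $4J\omega+\lambda/J$. Take $J=\lceil\sqrt{\lambda/\omega}\rceil$ and use that $v\mapsto v^{1+\theta}$ is 2-Lipschitz on $[0,1]$. □

### B.2 Proof of Theorem 2

Take $N$ observations whose responses are uniform on $[0,1]$ and independent of the features. Assume $d$ is large, and put

$$\eta=(\ln d)^{-1/2},\qquad\Lambda=(\ln d)^2 .$$

Then $d^\eta$ outgrows every power of $\Lambda$. In this section constants are absolute, and $o(1)$ refers to $N\to\infty$ followed by $d\to\infty$.

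#### B.2.1 Ties have little effect on the block sizes

Label the points of a block by the order of their responses, and call its $d$ coordinate orderings its *pattern*. Write $\mathbb E_m$ for expectation under a uniformly random pattern on $m$ points. For such a pattern, $P(r>j)=(1-2j/m)^d$ for integers $0\le j\le m/2$. Thus $r$ has the law of $\lceil m\xi\rceil$, where

$$P(\xi>z)=(1-2z)^d,\qquad0\le z\le1/2 .$$

Given the ranks of the pivot, the orderings of the other points remain independent and uniform. So, for any specified face, the slab and the remainder have independent uniform patterns.

Let $\tau$ be the number of faces attaining $r$. When $\tau>1$, the record rule consults other responses, and this uniformity can fail. For $m\ge d$, two given faces in different coordinates both attain $r$ with probability at most

$$m^{-2}\sum_{j\ge0}(1-2j/m)_+^{d-2}\le C/(md).$$

Two opposite faces both attain it with probability at most $m^{-d}$. Hence

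$$\mathbb E_m\tau\le1+Cd/m\qquad(m\ge d). \tag{2}$$

**Lemma 4.** *For any way of choosing among the faces attaining $r$, any $x\ge2$, and any real function $f(m,r)$,*

$$\mathbb E\sum f(m,r)\le\mathbb E\sum\ln\mathbb E_m\big[\tau e^{f(m,r)}\big],$$

*where both sums run over the rounds on blocks of size $m\ge x$.*

*Proof.* Give each such round the weight $e^{f(m,r)}/\mathbb E_m[\tau e^{f}]$. Let $W$ be the sum, over all ways of resolving the ties, of the product of these weights. Then $\mathbb EW=1$ by induction on the sample size. Indeed, given the first pivot's ranks, each tied face produces two independent uniform patterns, each of which contributes mean 1.

The product for the actual tree is one term of $W$, so its mean is at most 1. Apply Jensen's inequality to its logarithm. □

Let $L_x$ be the number of rounds on blocks of size at least $x$, where $x\ge d^{1+\eta}$. Call a round *effective* if $r-1\ge m/(8d)$. Under $\mathbb E_m$, this has probability at least $P(\xi>1/(4d))\ge1/2$. Both parts of an effective round have at least $x/(8d)$ points, so there are at most $8dN/x$ such rounds.

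Take $f$ to be minus the indicator of an effective round. By (2), $\mathbb E_m[\tau e^f]\le(1+e^{-1})/2+Cd/m\le e^{-1/4}$. Lemma 4 gives

$$\mathbb EL_x\le32\,dN/x. \tag{3}$$

Call a slab *typical* if $m/(d\Lambda)\le r\le\Lambda m/d$, and consider the rounds with $x\le m<2x$. By (3), the slabs that are too small hold at most $CN/\Lambda$ points in expectation.

For the slabs that are too large, take $f=(dr/m)I_{dr/m>\Lambda}$. We have $dr/m\le d\xi+1$, $P(d\xi>z)\le e^{-2z}$ and $\tau\le2d$. Therefore

$$\mathbb E_m[\tau e^f]\le1+Cd/m+Cde^{-\Lambda}\le1+Cd^{-\eta}.$$

By Lemma 4, these slabs hold at most $(2x/d)\,Cd^{-\eta}\,\mathbb EL_x\le CNd^{-\eta}$ points in expectation. Sum over $O(\ln d)$ dyadic values of $x$, and count the pivots by (3). This gives

$$\mathbb E\,\#\{\text{pivots and points of atypical slabs, in rounds with }d^{1+\eta}\le m<d^3\}=o(1)N. \tag{4}$$

#### B.2.2 Most points reach a block of intermediate size

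A *landing block* is a slab of size $m\in[d^\eta,d^{1-\eta}]$ cut from a block of size at least $\max(dm/\Lambda,d^{1+\eta})$. Distinct landing blocks are disjoint.

Entering a slab divides the size by about $d$, so a point could jump over this whole range. Renewal theory shows that this is rare.

**Lemma 5.** *The landing blocks hold $(1-o(1))N$ points in expectation.*

*Proof.* Follow a uniformly chosen sample point until its block first has fewer than $d^3$ points. First suppose that a face attaining $r$ is chosen uniformly at each round, so that all patterns remain uniform.

The point visits a given block of size $m$ with probability $m/N$. By (2) and (3), it meets a round with $\tau>1$ with probability at most $Cd\,\mathbb EL_{d^3}/N=o(1)$. Outside this event, its path is also its path in the record tree. Similarly, the sum of $1/m$ over the rounds on its path has mean $\mathbb EL_{d^3}/N=o(1)$. This also bounds the probability that it becomes a pivot.

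Generate each round from independent variables $\xi$ and $V$, with $V$ uniform on $[0,1]$. The pivot has rank $\lceil m\xi\rceil$ from the chosen face, and our point has rank $\lceil mV\rceil$. Put $J=-\ln\xi$ if $V<\xi$, and $J=-\ln(1-\xi)$ otherwise. Unless our point is the pivot, its next block size $m'$ satisfies $m'\le me^{-J}\le m'+1$. So, with probability $1-o(1)$, its log-size stays within 2 of the random walk $\ln N-J_1-J_2-\cdots$, whose steps are IID.

For IID positive nonlattice steps of finite mean, the overshoot across a distant level converges in law to the density $P(J>z)/\mathbb EJ$ [13, Chapter XI]. Here $2d\xi$ converges to a standard exponential variable, with uniformly exponential tails. It follows that $\mathbb EJ\sim(\ln d)/(2d)$. Also, for fixed $w\in(0,1)$,

$$P(J>w\ln d)\ge\mathbb E[\xi\,I_{\xi<d^{-w}}]\sim1/(2d).$$

So the limiting overshoot, divided by $\ln d$, has a density whose lower limit on $(0,1)$ is at least 1. It therefore converges in law to the uniform distribution.

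Apply this at the level $3\ln d+2$. With probability $1-o(1)$, the first block on the path with fewer than $d^3$ points has size $m_1\in[d^{2+2\eta},d^{3-2\eta}]$.

From such a block, follow successive remainders until fewer than $m_1/\Lambda$ points are left. By (4), all but $o(1)N$ of the points in these blocks, in expectation, leave through typical slabs. These slabs have sizes $m_2\in[m_1/(2d\Lambda^2),\Lambda m_1/d]$.

Repeat the argument once, starting from these slabs. All blocks being split still have size at least $d^{1+\eta}$. The resulting typical slabs have sizes in $[d^{2\eta}/(4\Lambda^4),\Lambda^2d^{1-2\eta}]$, and they are landing blocks. □

#### B.2.3 The limit law holds in regular blocks

Consider a block of size $m\in[d^\eta,d^{1-\eta}]$, with its frame rescaled to the unit cube. For $3\le j\le m$, take its $j$ points of lowest response. Let $T_j$ be the set of faces from which their pivot is extreme among them. For $f\in T_j$, let $D_{j,f}$ be the part of the cube on the pivot's side of the corresponding cut.

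Call the block *regular* if the following hold.

1. For each $j$, $|T_j|$ is within a factor $1\pm\eta$ of $2d/j$.
2. For each $j$, $\sum_{f\in T_j}\mathrm{Vol}(D_{j,f})$ is within a factor $1\pm\eta$ of $2d(1+\theta)/(j(j+1))$.
3. Each face belongs to at most $d^{\eta/2}$ of the sets $T_j$.

**Lemma 6.** *Let $\gamma=d^{\eta/3}$. A block of $m\in[d^\eta,d^{1-\eta}]$ IID uniform points, with an independent response order, is irregular with probability at most $e^{-\gamma}$. Moreover, $\varphi(A)=o(1)$ uniformly over regular blocks.*

*Proof.* The count $|T_j|$ is $\mathrm{Binomial}(d,2/j)$. The sum in condition 2 has one independent term $w$ per coordinate. It has the stated mean because spacings are independent of ranks and have mean $1/(j+1)$.

Each $w$ is nonzero with probability at most $2/j$, and is then at most a sum of two spacings. Hence $\mathbb E(jw)^q\le(2/j)(q+1)!$ for integers $q\ge1$. By Bernstein's inequality, conditions 1 and 2 fail for a given $j$ with probability at most $4\exp(-\eta^2d/(Cj))$, and $d/j\ge d^\eta$.

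For a fixed face, the events $\{f\in T_j\}$ are record events. They are independent, with probabilities $1/j$. Chernoff's bound shows that condition 3 fails for that face with probability at most $\exp(-d^{\eta/2})$. A union bound proves the first claim.

Now fix a regular block and $v\in(0,1)$. Let $j$ range over $\lfloor vm\rfloor<j\le m$. Each $T_j$ is nonempty, so the record rule removes the points one at a time in decreasing order of response. It chooses faces independently and uniformly from the $T_j$. Therefore

$$Q_A(v|x)=\prod_j(1-h_j(x)),\qquad h_j(x)=\frac1{|T_j|}\sum_{f\in T_j}I_{x\in D_{j,f}} .$$

Take $x$ uniform in the cube, and put $h=\sum_jh_j$. Conditions 1 and 2 give $\mathbb E_xh_j=(1+O(\eta))(1+\theta)/(j+1)$. Hence $\mathbb E_xh\to(1+\theta)\ln(1/v)$.

Grouped by coordinate, $h$ is a sum of $d$ independent nonnegative terms. By conditions 1 and 3, each is at most $2d^{\eta/2}m/d\le2d^{-\eta/2}$. So $\mathrm{Var}_x(h)\le2d^{-\eta/2}\,\mathbb E_xh\to0$.

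The faces in one $T_j$ have distinct coordinates. Thus $\mathbb E_xh_j^2\le(\mathbb E_xh_j)^2+\mathbb E_xh_j/|T_j|$, and these bounds sum to $o(1)$. Since

$$\Big|\prod_j(1-h_j)-e^{-h}\Big|\le\sum_jh_j^2,$$

we get $\mathbb E_x|Q_A(v|x)-v^{1+\theta}|\to0$, uniformly over regular blocks. Monotonicity in $v$ and a finite grid give the claim for $\varphi$. □

#### B.2.4 Most landing blocks are regular

A *scheme* is a finite binary tree with a coordinate at each internal node. It prescribes a sequence of rounds, in which empty blocks are left empty. There are at most $(4d)^t$ schemes with $t$ internal nodes.

For a fixed scheme, let $b$ count its irregular final blocks among those with sizes in $[d^\eta,d^{1-\eta}]$. By (I) and Lemma 6, $\mathbb Ee^{\gamma b}\le2^{t+1}$. Therefore

$$\mathbb E\sum_{\text{schemes}}e^{\gamma b}(16d)^{-t}\le4 .$$

By Jensen's inequality, any scheme selected from the data satisfies $\gamma\,\mathbb Eb\le\ln(16d)\,\mathbb Et+\ln4$.

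Fix $z\in[d^\eta,d^{1-\eta}]$. Select the scheme formed by the record tree's rounds on blocks of size at least $\max(dz/\Lambda,d^{1+\eta})$. Its final blocks include all landing blocks with sizes in $[z,2z)$, and (3) gives $\mathbb Et\le32\Lambda N/z$. So the irregular ones hold at most $C\Lambda N(\ln d)/\gamma+Cd$ points in expectation. Summed over dyadic $z$, this is $o(1)N$.

We now apply Lemma 3 to the regular landing blocks, with $\lambda=1$ and $\mathrm{osc}=0$. By Lemma 5 and the last estimate, they hold $(1-o(1))N$ points in expectation. By (3), $L_{d^{1+\eta}}\le d^{-\eta/2}N$ with probability $1-o(1)$. Describing the frames, or their intersections with the cells, takes at most four cuts per round. We may thus take $\delta=5d^{-\eta/2}$, for which $\omega(\delta)\to0$. Lemma 6 then gives

$$\mathbb E\int\sup_{0\le y\le1}|H(y|x)-y^{1+\theta}|\,dx=o(1).$$

Given the data, the mean of $H(y|x)$ is $Q(F_N(y)|x)$. Here $Q$ refers to the whole sample, and $F_N$ is the empirical distribution function of the responses. Jensen's inequality and the Glivenko–Cantelli theorem give $e_N=o(1)$. □

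### B.3 Proof of the Main Theorem (Theorem 1)

Fix $d$ and the law of $(X,Z)$. Constants may now depend on $d$ and $\lambda$. Until the last paragraph we study one CART tree grown on $n$ observations. When parameters are listed as "large" or "small", each may depend on those before it.

#### B.3.1 CART becomes the record rule after few cuts

Write $U_i=G(Z_i)$. Given $s\in(0,1/2)$, call observation $i$ a *top point* if $U_i>1-s$. With high probability there are at most $2sn$ top points, and we work on this event.

**Lemma 7.** *There is a family $\mathcal F$ of at most $e^{Csn}$ tree partitions, each with at most $4dsn+1$ boxes, that depends only on the top points and has the following property. For $K$ large, with high probability, some pruning of the CART tree groups the sample as some $\Pi\in\mathcal F$ does. Moreover, all but $Csn$ points lie in clean leaves of this pruning. A leaf is clean if it contains no top point and CART follows the record rule below it.*

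*Proof.* Prune at the first cut on each path that borders no top point. A point that borders a cut becomes extreme from the corresponding face, so it borders at most $2d$ cuts. Thus at most $4dsn$ cuts remain.

Slide each remaining cut onto a top point that it borders, keeping that point on its own side. Given the top points, the resulting partition $\Pi$ is determined by the tree's shape, its coordinates, the number of top points in each leaf, and one bit per cut. This leaves at most $e^{Csn}$ possibilities.

Fix $M_0$. Suppose a leaf of the pruning has between 2 and $M_0$ points, and its responses differ pairwise by factors of at least $16M_0^2$. By Lemma 1(b), CART follows the record rule below it. Its first cut borders the pivot, so it contains no top point. Such a leaf is therefore clean. We bound the number of points in the three other kinds of leaves.

*Single points.* There are at most $4dsn+1$ of these leaves.

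*Leaves with more than $M_0$ points.* Put $z_s=G^{-1}(1-s)$, so that $z_s<z_{s/2}$. By Lemma 1(a), each such leaf has mean at most $2z_s^K$. So the fraction of its points with $U_i>1-s/2$ is at most $2(z_s/z_{s/2})^K$, which is below $s/(4\lambda)$ for $K$ large.

Let $S$ be the union of these leaves, and let $\omega=\omega((2d+1)/M_0)$. By Lemma 2,

$$\frac s{4\lambda}P_n(S)\ge P_n(X\in S,\ U>1-s/2)\ge\frac s{2\lambda}P_n(S)-3\omega .$$

Choose $M_0$, independently of $K$, so large that this forces $P_n(S)\le s$.

*Leaves with at most $M_0$ points and two responses within a factor $16M_0^2$.* Condition on the features. Trees partition the sample in at most $(1+4d)^n$ ways. For a fixed partition, its sets of size at most $M_0$ contain such a pair independently. Each does so with probability at most

$$\pi_K=\lambda^2M_0^2\,P\big(|\ln Z_1-\ln Z_2|\le\ln(16M_0^2)/K\big),$$

and $\pi_K\to0$. The probability that some partition has at least $sn/M_0$ such sets is at most $(2+8d)^n\pi_K^{sn/M_0}$. For $K$ large, this tends to 0. □

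Call the blocks of the record trees below the clean leaves *genuine*. Their frames start from the interiors of the boxes of $\Pi$.

#### B.3.2 The next cuts have a short description

Let $\kappa=(144\,d^2\lambda^4)^{-1}$. For an integer $M$, let $L=\lceil3n/(\kappa M)\rceil$. Given $\Pi\in\mathcal F$ and $w\in\{0,1,\dots,d\}^L$, define a *run* as follows.

Start from the non-top points, grouped and framed by $\Pi$. At step $j$, take the first block, in a fixed depth-first order, with more than $M$ points. Remove its pivot and split its frame at the pivot in coordinate $w_j$. If $w_j=0$, use the coordinate of the face nearest the pivot, after rescaling the frame to the unit cube. Stop after $L$ steps, or when no such block remains.

Given the top points, (I) applies to each fixed pair $(\Pi,w)$, with all observations also conditioned on $U\le1-s$. In particular, given the past, the next pivot has density between $\lambda^{-2}$ and $\lambda^2$ on its rescaled frame. The same bounds hold for the other points of the block, given the pivot.

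Given $\delta\in(0,1/2)$, call $(\Pi,w)$ *short* if $w$ has at most $\delta L$ nonzero entries. For $s$ small, the number of short pairs is at most

$$e^{Csn}(ed/\delta)^{\delta L}\le\exp\big(2\delta L\ln(ed/\delta)\big). \tag{5}$$

**Lemma 8.** *For any $\delta\in(0,1/2)$, $M$ large, $s$ small and $K$ large, the following hold with high probability.*

*(a) Every run takes fewer than $L$ steps.*

*(b) For some short pair, all but $\delta n$ points lie in final blocks that are genuine, as are their ancestors in the run.*

*Proof.* Every run coincides with one for which $w$ has no zero entry. There are at most $e^{Csn}d^L$ such pairs. So an event of probability at most $(2d)^{-L}$ for each of them occurs, with high probability, for none, provided $s$ is small.

(a) Call a step on $m$ points *lopsided* if one part has fewer than $\kappa m$ points. The pivot is within rescaled distance $4\lambda^2\kappa$ of an end of coordinate $w_j$ with probability at most $8\lambda^4\kappa$. Otherwise, each other point falls on either side with probability at least $4\kappa$. So, for $M$ large, a step is lopsided with conditional probability at most $9\lambda^4\kappa=(4d)^{-2}$.

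At least $L/2$ steps are lopsided with probability at most $2^L(4d)^{-L}=(2d)^{-L}$. Every other step produces two parts of size at least $\kappa M$, so there are at most $n/(\kappa M)\le L/3$ of them. This proves (a).

(b) Call a step *ambiguous* if the pivot's two smallest rescaled distances to faces differ by at most $\zeta$. This has conditional probability at most $C\zeta$. Choose $\zeta$, depending on $\delta$, so that $2^L(C\zeta)^{\delta L}\le(2d)^{-L}$. With high probability, no run has more than $\delta L$ ambiguous steps.

Call a block *even* if each of its empirical marginal distribution functions is within $\zeta/4$ of the uniform one on its frame. At an unambiguous step on an even block, the nearest face is the only face attaining $r$. The record rule then uses the coordinate coded by 0.

Start from the partition of Lemma 7. Follow CART below the clean leaves for as long as the blocks are even, and use 0 everywhere else. Write 0 also whenever it codes CART's choice. The resulting pair is short.

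It remains to count the points in the first uneven blocks of size greater than $M$. For each such block $A$, there is a box $D_A\subset\mathrm{Fr}(A)$ with

$$\frac\zeta4\cdot\frac{|A|}n\le|(P_n-P)(D_A)|+|(P_n-P)(\mathrm{Fr}(A))| .$$

There are at most $n/M$ of these blocks. Summing by sign and applying Lemma 2, they hold at most $16\,n\,\omega((2d+1)/M)/\zeta$ points. The only other losses are at most $L$ pivots and the $Csn$ points of Lemma 7. The total is at most $\delta n$ for $M$ large and $s$ small. □

#### B.3.3 The frames shrink

**Lemma 9.** *For any $\rho>0$ and $M_*$, for $s$ small and $K$ large, the following holds with high probability. All but $\rho n$ points lie in a genuine block with more than $M_*$ points whose frame has diameter at most $\rho$.*

*Proof.* Choose an integer $R$ large, then an integer $b$ large, and put $\Gamma=b^R$. Apply Lemma 8 with $\delta$ small and $M\ge M_*$ large. Below, $\sum'$ runs over the steps on blocks with sizes in $(M,\Gamma M]$. Let $\ell_k(A)$ be the length of the frame of $A$ in coordinate $k$.

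Call a step *$k$-central* if the rescaled pivot lies in $[1/4,3/4]^d$ and its nearest face is in coordinate $k$. This has conditional probability at least $p=2^{-d}/(d\lambda^2)$. For a fixed pair, the Azuma–Hoeffding inequality gives

$$\sum{}'\,|A|\,\ell_k(A)\,(p-I_{k\text{-central}})\le n,$$

except with probability at most $\exp(-\kappa^2L/(8\Gamma^2))$. By (5), for $\delta$ small this holds with high probability for all short pairs and all $k$.

The sum of $|A|\ell_k(A)$ over the current blocks starts at no more than $n$ and never increases. A $k$-central step with $w_j=0$ lowers it by at least $|A|\ell_k(A)/4$. The steps with $w_j\ne0$ contribute at most $\delta L\Gamma M\le n$ to $\sum'|A|\ell_k(A)$. Combining these facts,

$$\sum{}'\,|A|\,\ell_k(A)\le6n/p. \tag{6}$$

For $0\le j<R$, apply Lemma 8(a) with $b^{j+1}M$ in place of $M$. A point can avoid all blocks with sizes in $(b^jM,b^{j+1}M]$ in only two ways. It may be a top point or start in a smaller block, which accounts for at most $Csn\Gamma M$ points. Otherwise it is the pivot, or enters a smaller block, at one of at most $Cn/(b^{j+1}M)$ steps. For $s$ small, the two cases together account for at most $Cn/b$ points.

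So all but $CRn/b$ points visit at least $R$ blocks with sizes in $(M,\Gamma M]$. Frames are nested along a path. By (6), the diameters of the last such frames sum, over these points, to at most $6dn/(pR)$. Markov's inequality and Lemma 8(b) finish the proof. □

#### B.3.4 The limiting error is at most $\varepsilon_d$

Fix $\varepsilon\in(0,1/2)$. Choose $m_0$ so that $e_m\le\varepsilon_d+\varepsilon$ for all $m\ge m_0$. Choose $\delta\le\varepsilon$ with $2\delta\ln(ed/\delta)<\varepsilon^2\kappa/2$, and then choose $M$ large. By Assumption 1, there is $\rho\le\varepsilon$ such that

$$c(x,u)/c(x',u)\le1+\varepsilon/M\qquad\text{for all }u,\text{ whenever }\|x-x'\|\le\rho .$$

Finally choose $s$ small and $K$ large, as required by Lemma 8 and by Lemma 9 with $M_*=M$.

For a fixed pair $(\Pi,w)$, consider the final blocks with between $m_0$ and $M$ points and with frame diameter at most $\rho$. Each has $\mathrm{osc}(A)\le\varepsilon$. By (I), they are conditionally independent. The conditional law of each is within $2\varepsilon$, in total variation, of a law with uniform features and independent IID responses. So $\varphi(A)$ has conditional mean at most $\varepsilon_d+3\varepsilon$.

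Since $\sum|A|^2\le Mn$, Hoeffding's inequality gives

$$\sum|A|\,\varphi(A)\le(\varepsilon_d+4\varepsilon)n, \tag{7}$$

except with probability at most $\exp(-2\varepsilon^2n/M)\le\exp(-\varepsilon^2\kappa L/2)$. By (5) and the choice of $\delta$, with high probability (7) holds for all short pairs.

Take the pair constructed in Lemma 8(b), and let $\mathcal A$ consist of the genuine blocks in its sum (7). This family is determined before any tie below its blocks is drawn. The run has at most $h=4dsn+1+L$ final blocks, and $h/n$ is as small as we wish for $M$ large and $s$ small. In particular, the blocks with fewer than $m_0$ points hold at most $\varepsilon n$ points. By Lemmas 8 and 9, $\mathcal A$ holds all but $3\varepsilon n$ points.

By Lemma 2(b), the unions required in Lemma 3 lie in $\mathcal C_{(2d+1)h}$. So the last term in that lemma is at most $\varepsilon$. With high probability,

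$$\int\sup_y|H(y|x)-F(y|x)^{1+\theta}|\,dx\le\varepsilon_d+10\varepsilon .$$

The integral is at most 1, so the same bound holds for the upper limit of its expectation as $n\to\infty$.

Now return to the forest, whose trees have sample size $a_n\to\infty$. Given the data and $X$, the function $\hat F_n(\cdot|X)$ is the empirical distribution function of $B_n$ IID draws. Their common distribution function is the conditional mean of $H(\cdot|X)$. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the expected uniform distance between the two by $C/\sqrt{B_n}$. By Jensen's inequality, for all large $K$,

$$\limsup_{n\to\infty}\mathbb E\sup_y\big|\hat F_n(y|X)-F(y|X)^{1+\theta}\big|\le\varepsilon_d+10\varepsilon .$$

Since $\varepsilon$ was arbitrary, Theorem 1 follows from Theorem 2. □
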